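\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\grad}{\mathrm{grad}}
\newcommand{\Hess}{\mathrm{Hess}}
\newcommand{\Round}{\mathrm{Round}}
\newcommand{\sigmamin}{\sigma_{\mathrm{min}}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\aref}[1]{\hyperref[#1]{A\ref{#1}}}

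\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{A\ignorespaces}
\newtheorem{remark}{Remark}[section]

\begin{document}
\title{The price of second-order points on layered manifolds:\\
optimal dependence on the constraint qualification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider smooth minimization under $m$ smooth equality constraints. Goyens, Eftekhari and Boumal define approximate second-order critical points through the Riemannian Hessian on a level set of the constraints. The usual, weaker notion can be reached without a constraint qualification. We ask whether theirs can too, and we show that it cannot. Let $\sigma$ bound the singular values of the constraint Jacobian from below. For Lipschitz Hessians, a fixed tolerance and any fixed $m\ge5$, the dimension-free oracle complexity is $\Theta(\sigma^{-3/4})$. We find the exact exponent for higher orders of smoothness as well, and we show that the dependence on $\sigma$ disappears for polynomial constraints. The upper bounds rest on a new geometric property of the level sets of polynomial maps, which is independent of dimension and conditioning.
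\end{abstract}

\section{Introduction}\label{sec:intro}

Let $\calE$ be a Euclidean space, and let $f\colon\calE\to\R$ and $h\colon\calE\to\R^m$ be of class $C^\infty$. We study the problem
\begin{equation}\label{eq:P}\tag{P}
\min_x f(x)\quad\text{subject to}\quad h(x)=0 .
\end{equation}
Our goal is to determine how the cost of finding a second-order point of~\eqref{eq:P} depends on the conditioning of the constraints.

\citet{GEB} proposed to judge a nearly feasible point by the Riemannian gradient and Hessian of $f$ on the level set of $h$ through that point, which they call a layered manifold. By minimizing the augmented Lagrangian of \citet{Fletcher}, they reach tolerance $\eps$ in $\bigO(\eps^{-3})$ iterations. They assume that the singular values of $\D h$ are at least some $\sigma>0$ near the feasible set, and they point to this assumption as the chief limitation of their method. They also show that their notion of criticality is strictly stronger than the customary one, in which the multipliers may be chosen freely. For the customary notion the assumption is not needed: \citet{HLP} give a complexity bound with no constraint qualification.

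This raises a question that does not seem to have been asked. \emph{Is the stronger notion intrinsically more expensive to reach, and if so, by how much?}

It is, and the price is a definite power of $\sigma$. The power is smaller than one might expect. A point that is critical in the customary sense becomes critical on its layer once the gradient of the Lagrangian is of order $\sigma$, and cubic regularization achieves this in $\bigO(\sigma^{-3/2})$ steps. We show that one can stop when the gradient is of order $\sqrt\sigma$, and then jump to a suitable nearby layer without evaluating anything further. This takes $\bigO(\sigma^{-3/4})$ evaluations (Section~\ref{sec:algorithm}), and no algorithm does better (Section~\ref{sec:lower}). The jump is justified in Section~\ref{sec:polynomial}.

We state the assumptions in Section~\ref{sec:assumptions}, the two notions of criticality in Section~\ref{sec:conditions} and the results in Section~\ref{sec:contributions}. Earlier work is summarized in Table~\ref{table:review} and discussed in Appendix~\ref{sec:literature}.

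\subsection{Assumptions}\label{sec:assumptions}

Fix integers $2\le p\le q$. The main case is $p=q=2$, that of Lipschitz Hessians. Define
\[
\calD=\{x\in\calE:\operatorname{rank}\D h(x)=m\},\qquad \calC=\{x\in\calE:\norm{h(x)}\le1\}.
\]
Linear and multilinear maps carry their operator norms.

\begin{assumption}\label{a:licq}
For some $\sigma\in(0,1]$, we have $\sigmamin(\D h(x))\ge\sigma$ on $\calC$, where $\sigmamin$ is the $m$th singular value.
\end{assumption}
\begin{assumption}\label{a:compact}
The set $\calC$ is compact.
\end{assumption}
\begin{assumption}\label{a:smooth}
On $\calC$, we have $\norm{\D^jf}\le1$ for $0\le j\le p+1$ and $\norm{\D^jh}\le1$ for $1\le j\le q+1$.
\end{assumption}
\begin{assumption}\label{a:start}
A point $x_0$ with $h(x_0)=0$ is given.
\end{assumption}

Every problem covered by \citet{GEB} satisfies \aref{a:licq}--\aref{a:smooth} after rescaling $h$, $x$ and $f$. The normalization leaves $\sigma$ as the only parameter. We start from a feasible point in order to separate the cost of criticality from that of feasibility. Our upper bounds do not use \aref{a:compact}, but our hard instances satisfy it.

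A \emph{query} at $x$ returns the derivatives of $f$ of orders $0,\dots,p$ and those of $h$ of orders $0,\dots,q$. We count queries, and all bounds are uniform in the dimension of $\calE$. Throughout, $0<\eps\le1/2$.

\subsection{Optimality conditions on layered manifolds}\label{sec:conditions}

The \emph{layer} through $x\in\calD$ is $\M_x=\{y:h(y)=h(x)\}$. Near $x$, it is a submanifold with tangent space $\ker\D h(x)$. The Lagrangian, the least-squares multipliers and the orthogonal projector to the normal space are
\[
\calL(x,\lambda)=f(x)-\inner{\lambda}{h(x)},\qquad \lambda(x)=(\D h(x)^*)^\dagger\nabla f(x),\qquad \Pi(x)=\D h(x)^\dagger\,\D h(x).
\]
We have $\grad_{\M_x}f(x)=(\Id-\Pi(x))\nabla f(x)$ and, for tangent $v$,
\begin{equation}\label{eq:hess}
\inner{v}{\Hess_{\M_x}f(x)v}=\inner{v}{\nabla^2_{xx}\calL(x,\lambda(x))v}
=\inner{v}{\nabla^2f(x)v}-\inner{v}{\D\Pi(x)[v]\,\nabla f(x)}.
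\end{equation}

\begin{definition}[\citealp{GEB}]
A point $x\in\calD$ is an \emph{$\eps$-SOCP} of~\eqref{eq:P} if
\[
\norm{h(x)}\le\eps,\qquad \norm{\grad_{\M_x}f(x)}\le\eps,\qquad \Hess_{\M_x}f(x)\succeq-\eps\,\Id .
\]
\end{definition}

\begin{definition}
A point $x$ is a \emph{Lagrangian $\eps$-point} if $\norm{h(x)}\le\eps$ and, for some $\lambda\in\R^m$, we have $\norm{\nabla_x\calL(x,\lambda)}\le\eps$ and $\nabla^2_{xx}\calL(x,\lambda)\succeq-\eps\,\Id$ on $\ker\D h(x)$.
\end{definition}

Every $\eps$-SOCP is a Lagrangian $\eps$-point. In the other direction, \aref{a:licq} gives
\begin{equation}\label{eq:convert}
\norm{\lambda-\lambda(x)}\le\norm{\nabla_x\calL(x,\lambda)}/\sigma ,
\end{equation}
so a Lagrangian $\eps$-point with $\norm{\nabla_x\calL(x,\lambda)}\le\sigma\eps$ is a $2\eps$-SOCP.

\subsection{Contributions}\label{sec:contributions}

\begin{itemize}
\item We prove a geometric theorem about polynomial maps (Theorem~\ref{thm:ball}). Near the minimizer of a convex quadratic, there is a whole ball of points at which the Hessian of the quadratic on the layer is at least $-\eps$. The radius of this ball is a power of $\eps$ that depends only on the number of constraints and their degree.

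\item We derive an algorithm (Theorem~\ref{thm:upper}) and a lower bound for all randomized algorithms (Theorem~\ref{thm:lower}). Together, they give our main result.

\begin{theorem}[Informal statement]
Fix $\eps$ and $m\ge5$. Under \aref{a:licq}--\aref{a:start}, the worst-case number of queries needed to find an $\eps$-SOCP is
\[
\Theta\big(\sigma^{-(p+1)/(pq)}\big)\qquad\text{as }\sigma\to0 .
\]
For Lipschitz Hessians, this is $\Theta(\sigma^{-3/4})$. The upper bound holds for every $m\ge1$, with a constant that is polynomial in $1/\eps$.
\end{theorem}

Lagrangian $\eps$-points cost $\bigO(1)$ queries in the same limit. Hence the two notions have different complexities, and \aref{a:licq} cannot be removed from the result of \citet{GEB} by a change of algorithm.

\item For polynomial constraints, it can be removed. If $\D h$ has full rank at a single point of $\calE$, a number of queries polynomial in $1/\eps$ suffices, for fixed $m$ and degree. The feasible set may be singular.
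\end{itemize}

These results have limits. They are tight in $\sigma$ but not in $\eps$: the exponent of $1/\eps$ in the upper bound depends on $m$, $p$ and $q$, and we make no attempt to keep it small. They bound queries and not arithmetic operations. For $m\le4$, we prove only the upper bound.

\begin{table}[t]\centering\small
\begin{tabular}{|l|l|l|}\hline
Source & target points & dependence on $\sigma$\\\hline
\citet{GEB} & $\eps$-SOCP & hidden in the constants\\
\citet{HLP} & Lagrangian & none\\
\citet{HLP}, combined with \eqref{eq:convert} & $\eps$-SOCP & $\tilde\bigO(\sigma^{-6})$\\
Cubic regularization with \eqref{eq:convert} (Remark~\ref{rem:baseline}) & $\eps$-SOCP & $\bigO(\sigma^{-3/2})$\\\hline
This work, upper bound, any fixed $m$ & $\eps$-SOCP & $\bigO(\sigma^{-3/4})$\\
This work, lower bound, $m\ge5$ & $\eps$-SOCP & $\Omega(\sigma^{-3/4})$\\
This work, quadratic $h$, any fixed $m$ & $\eps$-SOCP & none\\\hline
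\end{tabular}
\caption{Complexity of second-order points at a fixed tolerance, for $p=q=2$.}\label{table:review}
\end{table}

\section{Properties of the layers of a polynomial map}\label{sec:polynomial}

For a symmetric operator $A$, write $\phi_A(x)=\frac12\inner{x}{Ax}$. In this section, the layers are those of a polynomial map $Q$.

\begin{theorem}\label{thm:ball}
For all $m$ and $d$ there is a constant $C$ with the following property. Let $Q\colon\calE\to\R^m$ be a polynomial map of degree at most $d$ whose differential has rank $m$ somewhere, and let $0\preceq A\preceq\Id$. Then the unit ball contains a closed ball of radius $\eps^C$ at every point $x$ of which $\D Q(x)$ has rank $m$ and $\Hess_{\M_x}\phi_A(x)\succeq-\eps\,\Id$.
\end{theorem}

We add the constraints one at a time. At each stage, we find a nearly flat piece of layer on which $\phi_A$ again looks like a convex quadratic form. On a small part of that piece, the next constraint looks like a polynomial of bounded degree, so the argument can be repeated.

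The letters $c,C$ and the symbol $\bigO$ stand for positive constants that depend only on $m$ and on the degrees, and may change from line to line. Since $\eps\le1/2$, constant factors can be absorbed in powers of $\eps$. We extend $\inner{\cdot}{\cdot}$ bilinearly to the complexification $\calE_\CC$, which carries the Hermitian norm. A holomorphic map is \emph{real} if it sends real points to real points.

Let $P$ be a polynomial of degree at most $d$ with values in a normed space, and let $\norm{P}_\infty$ be the maximum of $\norm{P}$ on the real unit ball. Restriction to lines and polarization give $\norm{\D^jP(0)}\le C\norm{P}_\infty$, regardless of dimension. Hence
\begin{align}
\norm{\D^jP(z)}&\le C(1+\norm z)^d\,\norm P_\infty &&\text{for all $j\ge0$ and all $z$},\label{eq:markov}\\
\max_{\norm{y-x}\le\tau}\norm{P(y)}&\ge c\,\tau^d\,\norm P_\infty &&\text{for real $x,y$ with $\norm x\le1$, and $0<\tau\le1$}.\label{eq:remez}
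\end{align}
For scalar $P$, the point $z$ may be complex. Inequality~\eqref{eq:remez} is \eqref{eq:markov} applied to $P(x+\tau\,\cdot)$.

\subsection{A single constraint}

\begin{definition}
Let $u,\phi$ be holomorphic functions. A \emph{$(\theta,\Lambda)$-patch} for $(u,\phi)$ is a real tuple $(x,r,b,\lambda,H)$, made of a point $x$, a radius $r>0$, a vector $b\ne0$, a scalar $\lambda$ and a symmetric operator $H$, with the following properties. We have $\norm H\le\Lambda$ and $H\succeq0$ on $b^\perp$. With $\ell=\phi-\lambda u$, all complex $v$ with $\norm v\le3$ satisfy
\begin{equation}\label{eq:patch}
\frac{|u(x+rv)-u(x)-r\inner bv|}{r\norm b}\le\theta,\qquad
\frac{|\ell(x+rv)-\ell(x)-r^2\phi_H(v)|}{r^2}\le\theta .
\end{equation}
The \emph{size} of the patch is $\min\{r,\norm b,1/(1+|\lambda|)\}$.
\end{definition}

Patches are robust. If the size is at least $s$, and $u$ and $\phi$ each change by at most $\theta s^3$ on the ball of radius $3r$ around $x$, the same tuple is a $(3\theta,\Lambda)$-patch. The perturbations need not be real.

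We begin with a quadratic form. The point $x$ will be an approximate generalized eigenvector, chosen so that the gradient of the constraint is not too small.

\begin{lemma}\label{lem:quadratic}
Let $0\preceq A\preceq\Id$, let $B$ be symmetric with $\norm B=1$, and let $0<\theta\le1/2$. Then $(\phi_B,\phi_A)$ has a $(\theta,4)$-patch with $\norm x=1$, $r\le1$ and size at least $\theta^C$.
\end{lemma}
\begin{proof}
Let $t=(\theta/40)^2$. We first find $x\ne0$ and $\lambda\in[-2,2]$ with
\begin{equation}\label{eq:pencil}
A-\lambda B\succeq-7t\,\Id,\qquad \norm{(A-\lambda B)x}\le8t\norm{Bx},\qquad \norm{Bx}\ge\tfrac38t^5\norm x .
\end{equation}
Put $W=(A+t^6\Id)^{1/2}$ and $S=W^{-1}BW^{-1}$. For $I\subseteq\R$, let $E_I$ be the corresponding spectral projector of $S$, and let $w_I=\norm{WE_I}$.

Suppose that $S$ has an eigenvalue in $I=\{\nu:|\nu|\ge1/t\}$. Take a unit vector $\zeta$ in the range of $E_I$ with $\norm{W\zeta}=w_I\ge t^3$. Solve $S\xi=\zeta$ in that range, so that $\norm\xi\le t$, and put $x=W^{-1}\xi$. Then $Bx=W\zeta$, $\norm x\le t^{-2}$ and $\norm{Ax}\le\norm{W^2x}=\norm{W\xi}\le tw_I$. Thus \eqref{eq:pencil} holds with $\lambda=0$.

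Otherwise, partition $(-1/t,1/t)$ into at most $3/t^2$ intervals of length at most $t$. Call an interval $I$ heavy if $w_I\ge t^2$. In the sum $B=\sum_IWE_ISE_IW$, the intervals that are not heavy contribute an operator of norm at most $3t^{-2}\cdot t^{-1}\cdot t^4=3t$. In particular, some interval is heavy. Among the eigenvalues of $S$ in heavy intervals, let $\nu$ have the largest modulus, and let $I$ be its interval. Then
\[
-|\nu|W^2-3t\,\Id\preceq B\preceq|\nu|W^2+3t\,\Id .
\]
Since $\norm B=1$, this forces $|\nu|\ge1/2$. It also gives the first part of \eqref{eq:pencil} for $\lambda=1/\nu$. Take a unit vector $\xi$ in the range of $E_I$ with $\norm{W\xi}=w_I$, and put $x=W^{-1}\xi$. Then $\norm x\le t^{-3}$ and
\[
\norm{W^2x-\lambda Bx}=\norm{WE_I(\Id-\lambda S)\xi}\le2tw_I .
\]
As $\norm{W^2x}=w_I$, we get $\norm{Bx}\ge\frac38w_I$. We also get $\norm{(A-\lambda B)x}\le2tw_I+t^3\le3tw_I$. This proves \eqref{eq:pencil}.

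Normalize $x$, and set $b=Bx$, $r=\sqrt t\,\norm b$ and $H=A-\lambda B+7t\,\Id$. The two ratios in \eqref{eq:patch} are at most $5\sqrt t$ and $24\sqrt t+32t$. Both are at most $\theta$.
\end{proof}

\begin{lemma}\label{lem:single}
Let $u$ be a real polynomial of degree at most $d$ with $u(0)=0$ and $\norm u_\infty=1$. Let $0\preceq A\preceq\Id$ and $0<\theta\le1/2$. Then $(u,\phi_A)$ has a $(\theta,C)$-patch with $\norm x\le C$, $r\le1$ and size at least $\theta^C$.
\end{lemma}
\begin{proof}
It suffices to produce a $(C\theta,C)$-patch. Let $\delta=\theta^N$, where $N$ is large in terms of $d$. Define a Euclidean norm by $\norm v_\delta^2=\inner{v}{(A+\delta\,\Id)v}/\delta$, so that $\norm v\le\norm v_\delta\le\sqrt{2/\delta}\,\norm v$. Let $S$ be the maximum of $|u|$ on the unit ball of this norm. By \eqref{eq:remez}, $S\ge c\,\delta^{d/2}$.

Let $x$ maximize $|u(x)|\exp(-\norm x_\delta^2/2)$ over $\calE$. Using $u(0)=0$ and \eqref{eq:markov} in the new norm, we obtain
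\[
S\exp\big((\norm x_\delta^2-1)/2\big)\le|u(x)|\le CS\,\norm x_\delta\,(1+\norm x_\delta)^d .
\]
Hence $c\le\norm x_\delta\le C$ and $|u(x)|\ge cS$. Put $\lambda=\delta/u(x)$, $g=\lambda\nabla u(x)$ and $B=\lambda\nabla^2u(x)$. The optimality conditions for $\log|u|-\frac12\norm\cdot_\delta^2$ read
\[
g=(A+\delta\,\Id)x,\qquad H:=A+\delta\,\Id-B\succeq0\ \text{ on }g^\perp .
\]
In particular, $\norm g\ge\delta\norm x_\delta\ge c\delta$. Using \eqref{eq:markov} in the new norm once more, we find $\norm{\lambda\D^ju(x)}\le C\delta^{1-j/2}$ in the original norm. Therefore $\norm B\le C$ and, for complex $w$ with $\norm w\le\sqrt\delta$,
\begin{equation}\label{eq:expand}
\lambda\big(u(x+w)-u(x)\big)=\inner gw+\phi_B(w)+\bigO(\delta^{-1/2}\norm w^3).
\end{equation}

\emph{Case 1: $\delta\norm B\le\theta^2\norm g$.} Take $r=\delta/\theta$ and $b=g/\lambda$. By \eqref{eq:expand} and the identity $Ax-g=-\delta x$, the two ratios in \eqref{eq:patch} are at most
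\[
C\,\frac{r\norm B+\delta^{-1/2}r^2}{\norm g}\le C\Big(\theta+\frac{\sqrt\delta}{\theta^2}\Big)
\qquad\text{and}\qquad
C\Big(\frac\delta r+\delta+\frac r{\sqrt\delta}\Big).
\]
Both are $\bigO(\theta)$. Moreover $\norm b\ge cS$ and $|\lambda|\le C/S$, so the patch $(x,r,b,\lambda,H)$ has size at least $\theta^C$.

\emph{Case 2: $\delta\norm B>\theta^2\norm g$.} Then $\norm B\ge c\theta^2$ and $\norm{Ax}\le\norm g\le C\delta/\theta^2$. Let $s=\delta^{3/4}$. For complex $\norm y\le4$, \eqref{eq:expand} shows that the functions
\[
\frac{\lambda\,(u(x+sy)-u(x))}{s^2\norm B}\qquad\text{and}\qquad\frac{\phi_A(x+sy)-\phi_A(x)}{s^2}
\]
are within $C\delta^{1/4}\theta^{-4}$ of $\phi_{B/\norm B}(y)$ and $\phi_A(y)$, respectively. Let $(x',r',b',\lambda',H')$ be the patch that Lemma~\ref{lem:quadratic} provides for $(\phi_{B/\norm B},\phi_A)$. For $N$ large, it is a $(3\theta,4)$-patch for the two functions above. Undoing the scaling, we see that
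\[
\big(x+sx',\ sr',\ s\norm B\,b'/\lambda,\ \lambda\lambda'/\norm B,\ H'\big)
\]
is a $(3\theta,4)$-patch for $(u,\phi_A)$. Its size is at least $\theta^C$.
\end{proof}

It matters below that the bound on $\norm H$ does not depend on $\theta$.

\subsection{Several constraints}

Let $Q$ and $A$ be as in Theorem~\ref{thm:ball}, and write $Q^k=(Q_1,\dots,Q_k)$. A single layer of $Q^k$ is not enough for the induction, because $Q_{k+1}$ may be constant on it. We therefore carry a family of layers.

\begin{definition}
An \emph{$(\eps,\Lambda)$-box} for $Q^k$ consists of a subspace $V\subseteq\calE$ of codimension $k$, an operator $0\preceq A'\preceq\Lambda\,\Id$ on $V$, a point $x\in\calE$, radii $r,\tau\in(0,1]$, and a real holomorphic map
\[
\Phi(y,z)=z+r\big(y+\varphi(y,z)\big),\qquad y\in V_\CC,\ \norm y<1,\qquad z\in\calE_\CC,\ \norm{z-x}<\tau,
\]
with values in the unit ball of $\calE_\CC$, such that for all $y$ and $z$:
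\begin{itemize}
\item[\rm(B1)] $\varphi(y,z)\in V^\perp_\CC$, $\norm{\varphi(y,z)}\le\eps$ and $\varphi(0,z)=0$;
\item[\rm(B2)] $Q^k(\Phi(y,z))=Q^k(z)$, and $\D Q^k(\Phi(y,z))$ maps $V^\perp_\CC$ bijectively onto $\CC^k$;
\item[\rm(B3)] $\big|r^{-2}\big(\phi_A(\Phi(y,z))-\phi_A(z)\big)-\phi_{A'}(y)\big|\le\eps$.
\end{itemize}
\end{definition}

We use an inequality of \citet{Cartwright}, see \citet[Theorem~2.3]{Hayman}. If $F(\zeta)=\sum_ja_j\zeta^j$ is holomorphic on the unit disc and takes no value more than $\nu$ times, then
\begin{equation}\label{eq:cartwright}
\max_{|\zeta|\le1/2}|F(\zeta)|\le C_\nu\max_{j\le\nu}|a_j| ,
\end{equation}
where $C_\nu$ depends only on $\nu$.

\begin{proposition}\label{prop:box}
For each $0\le k\le m$ there is a constant $C_k\ge1$, depending only on $k$ and $d$, such that for every $\eps\le1/2$ the map $Q^k$ has an $(\eps,C_k)$-box with $r,\tau\ge\eps^{C_k}$.
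\end{proposition}
\begin{proof}
For $k=0$, take $V=\calE$, $A'=A$, $x=0$, $r=1/2$, $\tau=\eps/2$ and $\varphi=0$. Assume the claim for some $k<m$. Let $\theta=c\eps$ with $c$ small, and let $\kappa=\theta^N$ with $N$ large. Take a $(\kappa^3,C_k)$-box for $Q^k$, with the notation of the definition.

\emph{Step 1: the next constraint is nearly a polynomial.} Define
\[
U(y,z)=Q_{k+1}(\Phi(y,z))-Q_{k+1}(z),
\]
and regard $U$ as a function of $w=(y,(z-x)/\tau)$. Fix a complex unit vector $w_0$. We claim that $\zeta\mapsto U(\zeta w_0)$ is constant on the unit disc, or else takes each value $a$ at most $\nu=d^{k+1}$ times. Along this line, $y$ and $z$ are affine in $\zeta$. Each root of $U=a$ gives a solution $(\zeta,\varphi)\in\CC\times V^\perp_\CC$ of
\[
Q^k(z+r(y+\varphi))=Q^k(z),\qquad Q_{k+1}(z+r(y+\varphi))-Q_{k+1}(z)=a .
\]
These are $k+1$ equations of degree at most $d$ in $k+1$ unknowns. By (B2) and the implicit function theorem, the first $k$ of them locally force $\varphi=\varphi(y,z)$. So the solution is isolated unless $U$ is constant on the line. B\'ezout's bound on the number of isolated solutions proves the claim.

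Let $U_\nu$ be the Taylor polynomial of $U$ of degree $\nu$ at $w=0$, and let $M=\norm{U_\nu}_\infty$. By \eqref{eq:cartwright} and \eqref{eq:markov}, $|U|\le CM$ for $\norm w\le1/2$. Cauchy's estimates then give
\begin{equation}\label{eq:tail}
|U-U_\nu|\le CM\norm w^{\nu+1}\qquad\text{for }\norm w\le1/4 .
\end{equation}
We have $M>0$. Otherwise $U\equiv0$, and differentiation at $y=0$ shows that $\D Q_{k+1}(z)$ vanishes on $\ker\D Q^k(z)$ for all $z$ near $x$. Then $\D Q$ would be rank deficient on an open set, hence everywhere.

Let $S$ be the maximum of $|U_\nu|$ over real $(y,z)$ with $\norm y\le\kappa$ and $\norm{z-x}\le\kappa\tau$, and let it be attained with $z=z_0$. By \eqref{eq:remez}, $S\ge c\kappa^\nu M$. The polynomial $u(y)=U_\nu(\kappa y,z_0)/S$ on $V$ has $\norm u_\infty=1$. It has $u(0)=0$ because $U(0,z)\equiv0$.

Apply Lemma~\ref{lem:single} to $u$ and $A'/C_k$ with tolerance $\theta/(3C_k)$, and multiply $\lambda$ and $H$ by $C_k$. This gives a $(\theta/3,C)$-patch $(y_1,r_1,b,\lambda,H)$ for $(u,\phi_{A'})$, of size at least $\theta^C$ and with $\norm{y_1}+3r_1\le C_*$. These constants do not depend on $N$. For complex $z$ with $\norm{z-z_0}<\kappa^2\tau$, define
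\[
u_z(y)=\frac{U(\kappa y,z)}S,\qquad \chi_z(y)=\frac{\phi_A(\Phi(\kappa y,z))-\phi_A(z)}{(\kappa r)^2},\qquad\norm y\le C_* .
\]
By (B3), $|\chi_z-\phi_{A'}|\le\kappa$. By \eqref{eq:tail}, and by \eqref{eq:markov} for the polynomial $w\mapsto U_\nu(\kappa w)$, we have $|u_z-u|\le C\kappa$. So, for $N$ large, $(y_1,r_1,b,\lambda,H)$ is a $(\theta,C)$-patch for every pair $(u_z,\chi_z)$.

\emph{Step 2: the new layers.} Let $e=b/\norm b$, $V'=V\cap e^\perp$ and $r'=r\kappa r_1$. For $v\in V_\CC$ with $\norm v\le3$, put
\[
\Xi(v,z)=\Phi\big(\kappa(y_1+r_1v),z\big).
\]
Take $v_0\in V_\CC$ with $\norm{v_0}<\theta$ and $y\in V'_\CC$ with $\norm y<1$. By \eqref{eq:patch}, the function
\[
\psi\longmapsto\frac{u_z(y_1+r_1(v_0+y+\psi e))-u_z(y_1+r_1v_0)}{r_1\norm b}
\]
differs from $\psi$ by at most $2\theta$ on the closed unit disc. By Rouch\'e's theorem, it has exactly one zero $\psi=\psi(y,v_0,z)$ there. This zero is simple and satisfies $|\psi|\le2\theta$. It is a real holomorphic function of $(y,v_0,z)$, and it vanishes at $y=0$. With $v=v_0+y+\psi e$, we check the three properties of a box.

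First, by (B1),
\[
\Xi(v,z)=\Xi(v_0,z)+r'(y+\varphi'),\qquad \varphi'\in(V')^\perp_\CC,\qquad \norm{\varphi'}\le2\theta+2\kappa^2/r_1\le3\theta ,
\]
and $\varphi'=0$ when $y=0$.

Second, $Q^{k+1}$ takes the same value at $\Xi(v,z)$ and $\Xi(v_0,z)$. The derivative of $\Xi(\cdot,z)$ at $v$ along $e$ lies in $r'e+V^\perp_\CC$ and is annihilated by $\D Q^k$. It is not annihilated by $\D Q_{k+1}$, since the zero is simple. With (B2), this shows that $\D Q^{k+1}$ is bijective on $(V')^\perp_\CC$.

Third, $u_z$ takes the same value at $y_1+r_1v$ and $y_1+r_1v_0$. The second inequality in \eqref{eq:patch} therefore gives
\[
\frac{\phi_A(\Xi(v,z))-\phi_A(\Xi(v_0,z))}{(r')^2}=\phi_H(v)-\phi_H(v_0)+\bigO(\theta)=\phi_H(y)+\bigO(\theta).
\]
The compression of $H$ to $V'$ is positive semidefinite with norm at most $C$. We choose $c$ so that all the errors above are at most $\eps$.

\emph{Step 3: the base points $\Xi(v_0,z)$ fill a ball.} For $v_0\in V_\CC$ and $t\in V^\perp_\CC$, let $G(v_0+t)=\Xi(v_0,z_0+t)$. The map $G$ is real holomorphic and bounded by $1$ on the ball of radius $\kappa^2\tau\ge\eps^C$. By Cauchy's estimates, its first two derivatives are bounded by $\eps^{-C}$ on the ball of half that radius. The operator $\D G(0)$ is block triangular. Its diagonal blocks are $r'\,\Id_V$ and $\Gamma(\kappa y_1)$, where $\Gamma(y)$ is the restriction of $\partial_z\Phi(y,z_0)$ to $V^\perp_\CC$.

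We have $\Gamma(0)=\Id$, and $\norm{\Gamma(y)}\le2/\tau$ by Cauchy's estimates. Differentiating (B2) in $z$ shows that $\Gamma(y)$ is invertible for all $\norm y<1$. Hence
\[
\zeta\longmapsto\log\frac{(2/\tau)^k}{|\det\Gamma(2\zeta\kappa y_1)|}
\]
is harmonic and nonnegative on the unit disc. By Harnack's inequality, its value at $1/2$ is at most three times its value at $0$. This gives $|\det\Gamma(\kappa y_1)|\ge(\tau/2)^{2k}$, and so $\norm{\D G(0)^{-1}}\le\eps^{-C}$.

The contraction proof of the inverse function theorem now gives a real holomorphic right inverse $z'\mapsto v_0+t$ of $G$, on a ball of radius $\tau'\ge\eps^C$ around $x'=G(0)$. By Step~2, the map $\Phi'(y,z')=\Xi(v_0+y+\psi e,\,z_0+t)$ defines an $(\eps,C)$-box for $Q^{k+1}$, with radii $r',\tau'\ge\eps^C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ball}]
Take a $(\theta,C_m)$-box for $Q$ with $\theta=\eps/3$, and a real $z$ with $\norm{z-x}\le\tau/2$. The point $z=\Phi(0,z)$ lies in the unit ball, and $\D Q(z)$ has rank $m$ by (B2). For a unit vector $y\in V$, the curve $\gamma(t)=\Phi(ty,z)$ lies in $\M_z$. Its velocity satisfies $\norm{\gamma'(0)}\ge r$, and every tangent direction arises in this way. Cauchy's estimates applied to (B1) and (B3) give
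\[
\norm{\gamma''(0)}\le2\theta r,\qquad|(\phi_A\circ\gamma)'(0)|\le\theta r^2,\qquad(\phi_A\circ\gamma)''(0)\ge-2\theta r^2 .
\]
Thus $\norm{\grad_{\M_z}\phi_A(z)}\le\theta r$, and
\[
\inner{\gamma'(0)}{\Hess_{\M_z}\phi_A(z)\gamma'(0)}=(\phi_A\circ\gamma)''(0)-\inner{\grad_{\M_z}\phi_A(z)}{\gamma''(0)}\ge-3\theta r^2\ge-\eps\norm{\gamma'(0)}^2.\qedhere
\]
\end{proof}

\subsection{Stability under perturbations}

The ball of Theorem~\ref{thm:ball} is large enough to contain a point at which the conclusion survives perturbations of the cost and of the constraints. No upper bound on the coefficients of $Q$ is needed.

\begin{proposition}\label{prop:round}
In the setting of Theorem~\ref{thm:ball}, there is a point $y=\Round(Q,A,\eps)$ in the unit ball with the following property, where $\delta=\eps^C$. Let $\psi$ be smooth, with $\norm{\nabla\psi(y)-Ay}\le\delta$ and $\norm{\nabla^2\psi(y)-A}\le\delta$. Let $E\colon\calE\to\R^m$ be smooth, and assume that either
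\begin{itemize}
\item[\rm(a)] $E=0$, or
\item[\rm(b)] $\sigmamin(\D Q)\ge1/2$ on the unit ball, $\norm{\D E(y)}\le\delta$ and $\norm{\D^2E(y)}\le\delta$.
\end{itemize}
Then $\D(Q+E)(y)$ has rank $m$, and the Hessian of $\psi$ at $y$ on the layer of $Q+E$ is at least $-2\eps\,\Id$.
\end{proposition}
\begin{proof}
Let $J=\D Q$, $\Pi=J^\dagger J$ and $\Delta=\det(JJ^*)$. Let $y$ maximize $\Delta$ on the ball of Theorem~\ref{thm:ball}. By \eqref{eq:remez}, $\Delta(y)\ge\eps^C\norm\Delta_\infty$. The maps $\Delta\Pi$ and $\Delta J^\dagger$ are polynomials of degree at most $2md$. We have $\norm{\Delta\Pi}_\infty\le\norm\Delta_\infty$ and, in case (b), $\norm{\Delta J^\dagger}_\infty\le2\norm\Delta_\infty$. By \eqref{eq:markov} and the quotient rule, there is $K=\eps^{-C}$ such that $\norm{\D\Pi(y)}\le K$ and, in case (b), $\norm{\D J^\dagger(y)}\le K$.

Put $Z=J^\dagger\D E$, so that $\D(Q+E)=J(\Id+Z)$ near $y$. In both cases, $\norm{Z(y)}\le2\delta$ and $\norm{\D Z(y)}\le(K+2)\delta$. So $\D(Q+E)(y)$ has rank $m$. The normal projector of $Q+E$ is the orthogonal projector to the range of $(\Id+Z)^*\Pi$, namely
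\[
\tilde\Pi=(\Id+Z)^*\,\Pi\,\big(\Id+\Pi(Z+Z^*+ZZ^*)\Pi\big)^{-1}\,\Pi\,(\Id+Z).
\]
This expression reduces to $\Pi$ when $Z=0$. Hence, at $y$,
\[
\norm{\tilde\Pi-\Pi}\le C\delta,\qquad\norm{\D\tilde\Pi-\D\Pi}\le C\big(\norm{\D Z}+\norm Z\,\norm{\D\Pi}\big)\le CK\delta .
\]
Let $\tilde v$ be a unit vector in $\ker\tilde\Pi(y)$, and let $v=(\Id-\Pi(y))\tilde v$. Then $\norm v\le1$ and $\norm{v-\tilde v}\le C\delta$. The last expression in \eqref{eq:hess} therefore changes by at most $CK\delta$ when $(\phi_A,\Pi,v)$ is replaced by $(\psi,\tilde\Pi,\tilde v)$. It remains to choose $\delta$ with $CK\delta\le\eps$.
\end{proof}

\section{Descend-Round algorithm}\label{sec:algorithm}

The algorithm first minimizes a penalty function and then rounds to a good layer. From now on, constants may depend on $m$, $p$ and $q$.

Fletcher's penalty contains $\lambda(x)$, so its derivatives grow as $\sigma\to0$. We use a penalty whose derivatives do not. Fix a smooth $\omega_0\colon\R\to[0,1]$ with $\omega_0(0)=1$ and $\omega_0=0$ on $[1,\infty)$, and define
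\[
\omega(u)=\omega_0(4\norm u^2/\eps^2),\qquad\Psi(x)=\omega(h(x))\,\big(f(x)-3\big).
\]
The function $\Psi$ vanishes where $\norm h\ge\eps/2$. By \aref{a:smooth} and \aref{a:start}, on all of $\calE$,
\[
\Psi\ge-4,\qquad\Psi(x_0)\le-2,\qquad\norm{\D^j\Psi}\le L:=C_p\,\eps^{-(p+1)}\quad(1\le j\le p+1),
\]
where $C_p\ge1$ depends only on $p$. If $\Psi(x)\le-1$, then $\omega(h(x))\ge1/4$ and $\norm{h(x)}<\eps/2$. Since $\omega\circ h$ is constant on layers, a point $x\in\calD$ is an $\eps$-SOCP as soon as
\begin{equation}\label{eq:target}
\Psi(x)\le-1,\qquad\norm{\nabla\Psi(x)}\le\eps/4,\qquad\Hess_{\M_x}\Psi(x)\succeq-(\eps/4)\,\Id .
\end{equation}

\subsection{Algorithm}

In Algorithm~\ref{algo}, the exponent $N$ is a large constant that depends on $m$, $p$ and $q$. The last three lines use only the answer to the last query.

\begin{algorithm}[ht]
\caption{Descend-Round}\label{algo}
\begin{algorithmic}[1]
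\State \textbf{Given:} a feasible point $x_0$, $0<\eps\le1/2$ and $0<\sigma\le1$.
\State Set $\kappa=\eps^N$, $\rho=\kappa\,\sigma^{1/q}$, $\eta=\kappa\rho$ and $x\leftarrow x_0$.
\While{$\norm{\nabla\Psi(x)}>\eta$ \textbf{or} $\lambda_{\min}(\nabla^2\Psi(x))<-\kappa$}
\State $x\leftarrow x+s$, where $s$ minimizes $\sum_{j=1}^p\frac1{j!}\D^j\Psi(x)[s,\dots,s]+L\norm s^{p+1}$.
\EndWhile
\State Let $A$ be the positive semidefinite part of $\nabla^2\Psi(x)/L$.
\State Let $Q$ be the Taylor polynomial of degree $q$ of $y\mapsto h(x+\rho y)/(\rho\sigma)$ at $0$.
\State \Return $x+\rho\,\Round(Q,A,\eps/(8L))$.
\end{algorithmic}
\end{algorithm}

\subsection{Descent steps}

The loop is the regularization method of \citet{NP} and \citet{Birgin}. The following bound is standard \citep{CGT}, and we include its short proof.

\begin{lemma}\label{lem:descent}
For any $\eta,\kappa\in(0,1]$, the loop stops at a point with $\Psi(x)\le-2$ after at most $C(L/\eta)^{(p+1)/p}+C(L/\kappa)^{(p+1)/(p-1)}$ queries, where $C$ depends only on $p$.
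\end{lemma}
\begin{proof}
The model is nonpositive at $s$, so Taylor's theorem gives $\Psi(x+s)\le\Psi(x)-\frac L2\norm s^{p+1}$. The optimality conditions for $s$ and Taylor's theorem give
\[
\norm{\nabla\Psi(x+s)}\le(p+2)L\norm s^p,\qquad\nabla^2\Psi(x+s)\succeq-(p^2+p+1)L\norm s^{p-1}\Id .
\]
So every step but the last has $\norm s\ge c\min\{(\eta/L)^{1/p},(\kappa/L)^{1/(p-1)}\}$. The total decrease of $\Psi$ is at most $2$.
\end{proof}

\begin{remark}[Without rounding]\label{rem:baseline}
Let $x$ be the last iterate, let $w=\omega(h(x))\ge1/2$, and let $\lambda=(3-f(x))\nabla\omega(h(x))/w$. Then $\nabla\Psi(x)=w\nabla_x\calL(x,\lambda)$, and $\nabla^2\Psi(x)$ agrees with $w\nabla^2_{xx}\calL(x,\lambda)$ as a quadratic form on $\ker\D h(x)$. With $\eta=\kappa=\eps/4$, the loop thus finds a Lagrangian $\eps$-point in $\eps^{-C}$ queries, without \aref{a:licq}. With $\eta=\sigma\eps/4$ instead, \eqref{eq:convert} shows that it finds an $\eps$-SOCP in $\eps^{-C}\sigma^{-(p+1)/p}$ queries. Here $C$ depends only on $p$.
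\end{remark}

\subsection{Worst-case global complexity}

\begin{theorem}[Complexity of Algorithm~\ref{algo}]\label{thm:upper}
There are constants $N$ and $C$, depending only on $m$, $p$ and $q$, such that the following holds under \aref{a:smooth} and \aref{a:start}.
\begin{enumerate}
\item Under \aref{a:licq}, Algorithm~\ref{algo} returns an $\eps$-SOCP after at most $\eps^{-C}\sigma^{-(p+1)/(pq)}$ queries.
\item If $h$ is a polynomial of degree at most $q$ and $\calD\ne\emptyset$, then Algorithm~\ref{algo} with input $\sigma=1$ returns an $\eps$-SOCP after at most $\eps^{-C}$ queries. This does not require \aref{a:licq}.
\end{enumerate}
\end{theorem}
\begin{proof}
The query counts follow from Lemma~\ref{lem:descent}, since $\eta=\kappa^2\sigma^{1/q}$. Let $x$ be the last iterate. We have $\norm{h(x)}<1/4$, $\rho\le\kappa\le1/2$, and $\norm{\D h}\le1$ on $\calC$. So the ball of radius $\rho$ around $x$ lies in $\calC$. Define
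\[
\psi(y)=\frac{\Psi(x+\rho y)}{L\rho^2},\qquad E(y)=\frac{h(x+\rho y)}{\rho\sigma}-Q(y).
\]
We have $0\preceq A\preceq\Id$ and $\norm{\nabla^2\Psi(x)-LA}\le\kappa$. Since $\norm{\D^3\Psi}\le L$, all $y$ in the unit ball satisfy
\[
\norm{\nabla\psi(y)-Ay}\le\frac{\eta+\kappa\rho+L\rho^2}{L\rho}\le3\kappa,\qquad\norm{\nabla^2\psi(y)-A}\le\frac\kappa L+\rho\le2\kappa .
\]
In the second part of the theorem, $E=0$ and $\D Q$ has rank $m$ somewhere. In the first part, $\norm{\D^{q+1}E}\le\rho^q/\sigma=\kappa^q$ on the unit ball, and the lower derivatives of $E$ vanish at $0$. So $\norm{\D E}\le\kappa$ and $\norm{\D^2E}\le\kappa$ on that ball, and \aref{a:licq} gives $\sigmamin(\D Q)\ge1-\kappa\ge1/2$ there.

The tolerance $\eps/(8L)$ is at least $\eps^C$. We can therefore choose $N$ so that $3\kappa$ is below the corresponding $\delta$ of Proposition~\ref{prop:round}. That proposition shows that the output $x^+$ lies in $\calD$ and that $\Hess_{\M_{x^+}}\Psi(x^+)\succeq-(\eps/4)\,\Id$. For $N$ large, we also have $\norm{\nabla\Psi(x^+)}\le\eta+L\rho\le\eps/4$ and $\Psi(x^+)\le-2+L\rho\le-1$. This is \eqref{eq:target}.
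\end{proof}

\begin{remark}[Unknown $\sigma$]
One can run Algorithm~\ref{algo} with the guesses $\sigma=1,\frac12,\frac14,\dots$ and test each output with one query. The bounds form a geometric series, so the first part of Theorem~\ref{thm:upper} remains valid.
\end{remark}

\section{A matching lower bound}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Let $m\ge5$ and $2\le p\le q$. There is $c=c(p,q)>0$ such that the following holds for every $\eps\le1/2$ and every $\sigma$ that is small enough in terms of $\eps,p,q$. Consider a randomized algorithm that makes at most
\[
c\,\big(\eps\,\sigma^{1/q}\big)^{-(p+1)/p}
\]
queries, each of which may return all derivatives of $f$ and $h$. Then there is an instance satisfying \aref{a:licq}--\aref{a:start} on which, with probability at least $2/3$, the output is not an $\eps$-SOCP.
\end{theorem}

We start from a cost function whose gradient is hard to make small. We then attach two tightly wound helices, so that one of them always widens as the cost decreases. This gives the cost negative curvature along that helix, on every layer, unless its gradient is small.

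\subsection{The cost function}

We use the following result of \citet[Sections 4--5]{CDHS}. The function $G$ is their $\hat f_{T;U}$, minus its value at the origin.

\begin{proposition}[\citealp{CDHS}]\label{prop:cdhs}
For every integer $T\ge1$, there are a dimension $n$ and a random smooth function $G(z)=G_0(z)+\frac1{10}\norm z^2$ on $\R^n$ with the following properties. We have $G_0(0)=0$, $\norm{\nabla G_0}\le23\sqrt T$ and $\norm{\D^jG}\le C_j$ for $j\ge2$, where $C_j$ depends only on $j$. For any randomized algorithm with access to all derivatives of $G$, with probability at least $2/3$, each of the first $T$ query points has $\norm{\nabla G}>1/2$.
\end{proposition}

To obtain compact layers, we move $G$ to a sphere. Let $R=400\sqrt T$. For $\xi\in\R^{n+1}\setminus\{0\}$, let $z(\xi)$ consist of the first $n$ coordinates of $R\xi/\norm\xi$, and set $z(0)=0$. The next lemma is proved in Appendix~\ref{sec:sphere}.

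\begin{lemma}\label{lem:sphere}
There is a smooth $F\colon\R^{n+1}\to\R$ such that:
\begin{enumerate}
\item $|F|\le CT$, $\norm{\nabla F}\le C\sqrt T$ and $\norm{\D^jF}\le C_j$ for $j\ge2$;
\item the value and derivatives of $F$ at $\xi$ are determined by those of $G$ at $z(\xi)$;
\item on the shell $R/2\le\norm\xi\le2R$, the function $F$ is constant along rays, and $\norm{\nabla F(\xi)}\ge1/8$ whenever $\norm{\nabla G(z(\xi))}>1/2$.
\end{enumerate}
\end{lemma}

We choose a small $c_0$, then a small $\mu$, then a large $C_0$, all in terms of $p$ and $q$. Set
\[
\rho=C_0\,\sigma^{1/q},\qquad\eta=100\,\eps\rho,\qquad\ell=(8\eta/c_0)^{1/p},\qquad T=\lfloor\ell^{-(p+1)}\rfloor,\qquad R_1=\ell R .
\]
As $\sigma\to0$, we have $\ell\to0$, $\rho/\ell\to0$ and $R_1\to\infty$, because $p\ge2$. From now on $\sigma$ is small. Define
\[
f(\xi)=c_0\,\ell^{p+1}F(\xi/\ell).
\]
For $c_0$ small, $f$ satisfies the bounds of \aref{a:smooth} everywhere. Moreover, $\norm{\D^jf}\le C_j\,\eta\,\ell^{1-j}$ for all $j\ge2$. For $R_1/2\le\norm\xi\le2R_1$,
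\begin{equation}\label{eq:reveal}
\norm{\nabla f(\xi)}<\eta\quad\Longrightarrow\quad\norm{\nabla G(z(\xi/\ell))}\le1/2 .
\end{equation}

\subsection{The constraints}

The radii of the helices are bounded, so neither can grow along a whole descent path. We let them take turns.

\begin{lemma}\label{lem:radii}
There are smooth $a_1,a_2\colon\R^{n+1}\to[1,3]$, given by fixed smooth functions of $f(\xi)$ and $\nabla f(\xi)$, with $\norm{\D^ja_i}\le C_j\,\rho^{-j}$ for all $j$. Wherever $\norm{\nabla f}\ge\eta$, at least one of them satisfies $\inner{\nabla a_i}{\nabla f}\le-\norm{\nabla f}/(3\rho)$.
\end{lemma}
\begin{proof}
Let $S\colon\R\to[-1,1]$ be smooth and $1$-periodic, with $S'=-1$ at distance at least $1/20$ from $\mathbb Z$. Let $\chi\ge0$ be smooth and supported in $[1/2,2]$, with $\sum_{k\in\mathbb Z}\chi(2^{-k}t)=1$ for $t>0$. Define
\[
\chi_k=\chi\Big(\frac{\norm{\nabla f}}{2^k\eta}\Big),\qquad t_k=\frac f{2^k\eta\rho},\qquad a_i=2+\sum_{k\ge0}\chi_k\,S\Big(t_k+\frac{i-1}3\Big).
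\]
At any point, all terms vanish to infinite order except for two consecutive ones, say $k$ and $k+1$. On the support of $\chi_k$, we have $\norm{\nabla t_k}\le2/\rho$ and $\norm{\D^jt_k}\le C_j\ell^{1-j}/\rho$ for $j\ge2$. We also have $\norm{\D^j\chi_k}\le C_j\ell^{-j}$. Since $\rho\le\ell$, the derivative bounds follow.

Call $i$ bad if $S'\ne-1$ at $t_k+\frac{i-1}3$ or at $t_{k+1}+\frac{i-1}3$, and note that $t_k=2t_{k+1}$. If $1$ is bad, then $t_k$ is within $1/10$ of $\mathbb Z$. If $2$ is bad, then $t_k$ is within $1/10$ of $\mathbb Z\pm\frac13$. So some index $i$ is not bad. If $\norm{\nabla f}\ge\eta$, the weights $\chi_k$ sum to $1$. On the support of $\chi_k$, we have $\inner{\nabla t_k}{\nabla f}\ge\norm{\nabla f}/(2\rho)$. Hence
\[
\inner{\nabla a_i}{\nabla f}\le\Big(-\frac1{2\rho}+\frac C\ell\Big)\norm{\nabla f}\le-\frac{\norm{\nabla f}}{3\rho}.\qedhere
\]
\end{proof}

Let $\calE=\R^{n+1}\times\R^3\times\R^3$, with cylindrical coordinates $(r_i,\theta_i,y_i)$ on the two copies of $\R^3$. The cost is $f(\xi)$. Let $R_2=K\mu\rho$, where $K$ is an integer large enough that $R_2\ge10/\sigma$. Let $\nu\colon\R\to[0,1]$ be smooth, with $\nu=0$ on $(-\infty,1/4]$ and $\nu=1$ on $[1/2,\infty)$. Define $h=(h_0,h_1,h_2)\colon\calE\to\R\times\CC\times\CC\cong\R^5$ by
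\begin{align*}
h_0&=\tfrac12\big(\nu(\norm\xi/R_1)\,\norm\xi-R_1\big),\\
h_i&=2\sigma\Big(\nu(r_i/R_2)\,\big(r_i-\mu\rho\,a_i(\xi)\,e^{\ii K\theta_i}\big)+\ii y_i-R_2\Big),\qquad i=1,2 .
\end{align*}

\begin{lemma}\label{lem:admissible}
The pair $(f,h)$ satisfies \aref{a:licq}--\aref{a:smooth}. On $\calC$, we have $|\norm\xi-R_1|\le2$ and $|r_i-R_2|\le R_2/10$, and the cutoffs $\nu$ equal $1$.
\end{lemma}
\begin{proof}
We may assume $R_1\ge10$ and $\mu\rho\le\min\{1,R_2/60\}$. The bound $|h_0|\le1$ forces $\norm\xi\ge R_1-2$. So the first cutoff is $1$, and $|\norm\xi-R_1|\le2$. Since $1/(2\sigma)\le R_2/20$, the bound $|h_i|\le1$ likewise forces $|r_i-R_2|\le R_2/10$ and $|y_i|\le R_2/10$. This proves \aref{a:compact}.

On $\calC$, we have $\norm{\D h_0}=1/2$. The higher derivatives of $h_0$ are $\bigO(1/R_1)$ everywhere. Where $r_i\ge R_2/4$, the $j$th derivative of $e^{\ii K\theta_i}$ is at most $C_j(K/R_2)^j=C_j(\mu\rho)^{-j}$. With Lemma~\ref{lem:radii}, this gives, everywhere and for $1\le j\le q+1$,
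\[
\norm{\D^jh_i}\le C\sigma(\mu\rho)^{1-j}\le C\sigma(\mu\rho)^{-q}=C(\mu C_0)^{-q}.
\]
For $C_0$ large, this is at most $1/4$, which proves \aref{a:smooth}.

Finally, restrict $\D h$ to the span of the orthonormal vectors $\xi/\norm\xi$, $\partial_{r_1}$, $\partial_{y_1}$, $\partial_{r_2}$, $\partial_{y_2}$. On $\calC$, its matrix is $\operatorname{diag}(\frac12,2\sigma,2\sigma,2\sigma,2\sigma)\,(\Id+Y)$, where
\[
\norm Y\le\mu\rho\,(\norm{\nabla a_1}+\norm{\nabla a_2})\le C\mu\le1/2 .
\]
Hence $\sigmamin(\D h)\ge\sigma$.
\end{proof}

The proof shows that $\norm{\D^2h}\le1$ on all of $\calE$. So these instances also satisfy the global bound on the Taylor remainder of $h$ that \citet{GEB} assume.

\begin{proposition}\label{prop:curvature}
If $x\in\calC$ and $\norm{\nabla f(\xi)}\ge\eta$, then $\Hess_{\M_x}f(x)$ has an eigenvalue below $-\eps$.
\end{proposition}
\begin{proof}
On $\M_x$, the norm of $\xi$ is constant, and $r_i+\ii y_i=c_i+\mu\rho\,a_i(\xi)e^{\ii K\theta_i}$ for some constants $c_i\in\CC$. So $\M_x$ is parametrized by a point $\xi$ of a sphere and two angles $\theta_1,\theta_2$. The metric of $\R^3$ is $|\mathrm d(r+\ii y)|^2+r^2\mathrm d\theta^2$. Hence the metric of $\M_x$ is
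\[
\norm{\mathrm d\xi}^2+\mu^2\rho^2(\mathrm da_1^2+\mathrm da_2^2)+w_1\,\mathrm d\theta_1^2+w_2\,\mathrm d\theta_2^2,\qquad w_i=R_2^2a_i^2+r_i^2\le11R_2^2 .
\]
There are no mixed terms between $\xi$ and the angles. By Lemma~\ref{lem:sphere}, $\nabla f$ is tangent to the sphere. The Riemannian gradient of $f$ therefore has no angular component, and its $\xi$-component is
\[
X=\big(\Id+\mu^2\rho^2(b_1b_1^*+b_2b_2^*)\big)^{-1}\nabla f ,
\]
where $b_i$ is the part of $\nabla a_i$ tangent to the sphere. In particular, $\norm{X-\nabla f}\le C\mu^2\norm{\nabla f}$. For the index $i$ given by Lemma~\ref{lem:radii}, and for $\mu$ small,
\[
\inner{\nabla a_i}X\le\Big(-\frac13+C\mu^2\Big)\frac{\norm{\nabla f}}\rho\le-\frac\eta{4\rho}=-25\eps .
\]
The cost does not depend on $\theta_i$, and the metric has no mixed terms. The formula for the Christoffel symbols thus gives
\[
\Hess_{\M_x}f\,[\partial_{\theta_i},\partial_{\theta_i}]=-\inner{\nabla_{\partial_{\theta_i}}\partial_{\theta_i}}{\grad_{\M_x}f}=\tfrac12\,\partial_\xi w_i[X]=\big(R_2^2a_i+\mu\rho\,r_i\cos K\theta_i\big)\inner{\nabla a_i}X .
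\]
The factor in parentheses is at least $R_2^2/2$. Dividing by $w_i$, we obtain a Rayleigh quotient of at most $-25\eps/22$.
\end{proof}

\subsection{Query complexity}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
It suffices to treat $m=5$: for larger $m$, add $m-5$ variables and constrain each to be zero. Build $(f,h)$ from the random function $G$. A feasible point $x_0$ is given by $\xi=(0,\dots,0,R_1)$, $\theta_i=y_i=0$ and $r_i=R_2+\mu\rho\,a_i(\xi)$.

By Lemmas~\ref{lem:sphere} and~\ref{lem:radii}, all derivatives of $f$ and $h$ at a point can be computed from one query to $G$ at $z(\xi/\ell)$. One query also determines $x_0$. Given an algorithm for~\eqref{eq:P} with at most $T-2$ queries, we simulate it in this way, and then query $G$ at the point that corresponds to its output. This uses at most $T$ queries to $G$.

If the output is an $\eps$-SOCP, it lies in $\calC$. By Proposition~\ref{prop:curvature} and \eqref{eq:reveal}, the last query then has $\norm{\nabla G}\le1/2$. By Proposition~\ref{prop:cdhs}, this has probability at most $1/3$. Hence the algorithm fails with probability at least $2/3$ for some realization of $G$. Finally, $T-2\ge c\,(\eps\sigma^{1/q})^{-(p+1)/p}$.
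\end{proof}

\begin{remark}
In these instances, $\nabla f$ and $\nabla^2f$ tend to zero uniformly as $\sigma\to0$. The starting point is therefore already a Lagrangian $\eps$-point, with $\lambda=0$. The whole cost comes from the use of least-squares multipliers in the second-order condition.
\end{remark}

\section{Conclusion and discussion}

Second-order points on layered manifolds are more expensive than Lagrangian ones, and the smoothness of the constraints sets the price. At scales below $\sigma^{1/q}$, the constraints behave like polynomials, and a good layer can always be found. At the scale $\sigma^{1/q}$, they can oscillate enough to turn a small gradient into negative curvature on every layer. In terms of $\sigma$, the task is thus as hard as unconstrained stationarity at tolerance $\sigma^{1/q}$.

Three questions remain open. The first is the exponent for $m\le4$. The second is the exponent when $m$ may grow with $1/\sigma$: for Lipschitz Hessians, Theorem~\ref{thm:lower} and Remark~\ref{rem:baseline} place it between $3/4$ and $3/2$. The third is the arithmetic cost of rounding, which we do not bound. An efficient version of Theorem~\ref{thm:ball} for many quadratic constraints would apply to factorized semidefinite programs whose constraints are degenerate.

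\appendix

\section{Related work}\label{sec:literature}

\subsection*{Complexity with a constraint qualification}

Riemannian trust regions reach second-order points in $\bigO(\eps^{-3})$ iterations \citep{BAC}, with constants that depend on the manifold and the retraction. \citet{GEB} obtain this rate with an infeasible method. Their penalty parameter must exceed $1/\sigmamin(\D h)$, among other thresholds, and it enters the constants. For Lagrangian points, \citet{XW} analyze a proximal augmented Lagrangian method. \citet{DO} obtain $\bigO(\max\{\eps_0^{-1},\eps_1^{-3/2},\eps_2^{-3}\})$ iterations, where $\eps_0,\eps_1,\eps_2$ are the tolerances on feasibility, gradient and curvature. These works treat the regularity of the constraints as fixed and let the tolerance go to zero. We study the other limit, and we do not improve their rates in $\eps$.

\subsection*{Complexity without a constraint qualification}

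From a nearly feasible start, \citet{HLP} reach Lagrangian second-order points in $\tilde\bigO(\eps_1^{-4}\max\{\eps_1^{-2}\eps_2,\eps_2^{-3}\})$ iterations, with $\eps_0=\eps_1$. Taking $\eps_1=\sigma\eps$ gives the entry $\tilde\bigO(\sigma^{-6})$ of Table~\ref{table:review}. For first-order points, \citet{GG} obtain $\tilde\bigO(\eps_0^{-1}\eps_1^{-3/2})$ with a quadratic penalty and a second-order solver. The first phase of our algorithm is a method of this kind, and Remark~\ref{rem:baseline} records what such methods give for layered points. We know of no earlier bound for those points with a smaller exponent of $1/\sigma$, and of no earlier lower bound that separates the two notions.

\subsection*{Level sets of polynomial maps}

By Sard's theorem, almost every layer is a manifold. \citet{BHP} develop this idea for constraint qualifications, and \citet{BM} study critical points on perturbed algebraic sets. The quantitative Sard theorem of \citet{Yomdin} provides well-conditioned layers, but its constants grow with the dimension. This growth cannot be avoided, since Sard's theorem fails in Hilbert space \citep{Kupka}, even for polynomials \citep[see][]{LRT}. Theorem~\ref{thm:ball} is dimension-free because it asks only for a good piece of a layer. The use of a small quadratic perturbation to produce approximate second-order points, as in Lemma~\ref{lem:single}, is in the spirit of \citet{Omori}. Controlling an algebraic function by its first Taylor coefficients, through B\'ezout's bound and multivalence, is an idea we take from \citet{RY}.

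\subsection*{Lower bounds}

The hardness in Theorem~\ref{thm:lower} comes from \citet{CDHS}. Our contribution is the reduction, which turns a tiny gradient into negative curvature of constant size. Its helices are modeled on the twists of \citet{Nash}, and the Hessian computation is the familiar one for warped products \citep{BO}.

\section{Proof of Lemma~\ref{lem:sphere}}\label{sec:sphere}

\begin{proof}
Let $\tau$ be smooth, odd and nondecreasing, with $\tau'\ge1$ on $[0,1/4]$ and $\tau=1$ on $[1/2,\infty)$. Let $\chi$ be smooth, supported in $[1/4,4]$ and equal to $1$ on $[1/3,3]$. Define
\[
F_0(z,s)=\tau(s/R)\,\big(G(z)-R^2\big),\qquad F(\xi)=\chi(\norm\xi/R)\,F_0(R\xi/\norm\xi),
\]
with $F(0)=0$. The second claim is clear, and so is the constancy along rays.

For $\norm z\le R$, Proposition~\ref{prop:cdhs} gives $|G(z)|\le R^2/2$ and $\norm{\nabla G(z)}\le R$. Thus $G-R^2$ has value $\bigO(R^2)$, gradient $\bigO(R)$ and higher derivatives $\bigO(1)$. Such bounds are preserved under multiplication by a function whose $j$th derivative is $\bigO(R^{-j})$. They are also preserved under composition with a map whose $j$th derivative is $\bigO(R^{1-j})$. This proves the first claim.

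For the third claim, the gradient of $F$ on the shell is $R/\norm\xi\ge1/2$ times the gradient of $F_0$ on the sphere $\norm z^2+s^2=R^2$. It suffices to bound the norm of the latter by $1/4$ from below. Since $F_0$ is odd in $s$, we may assume $s\ge0$.

If $s\ge R/2$, the gradient on the sphere is the tangential part of $(\nabla G(z),0)$. Its norm is at least $(s/R)\norm{\nabla G(z)}$, which exceeds $1/4$ when $\norm{\nabla G(z)}>1/2$.

If $s\le R/2$, then $\norm z\ge0.86R$, and so $\inner{\nabla G(z)}{z/\norm z}\ge\norm z/5-23\sqrt T\ge R/10$. The derivative of $F_0$ along the unit tangent vector $R^{-1}(-sz/\norm z,\norm z)$ is
\[
\tau'(s/R)\,\frac{\norm z}{R^2}\,\big(G(z)-R^2\big)-\tau(s/R)\,\frac sR\,\inner{\nabla G(z)}{z/\norm z}\ \le\ -0.4\,R\,\tau'(s/R)-\frac s{10}\,\tau(s/R).
\]
This is at most $-0.4R$ when $s\le R/4$, and at most $-R/160$ when $s\ge R/4$. Both are below $-1$, because $R\ge400$.
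\end{proof}

\end{document}
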